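# LIMITS AND RATES OF COORDINATE DESCENT FOR $\ell_1$ REGRESSION

Claude

*Autonomous unpublished manuscript*

Edgeworth's algorithm fits an $\ell_1$ regression, with or without a lasso penalty, by replacing one coefficient at a time by a weighted median. It is known to seesaw and sometimes to miss the minimum. This paper asks how slow the seesaw can be and where it can end. We construct a fixed integer design on which, for a suitable rational response, the optimality gap stays above any prescribed computable decreasing nonnegative sequence and has the same limit. It follows that the limiting gaps attainable on rational data are exactly the nonnegative upper semicomputable numbers. No computable rate of convergence is valid, and it is undecidable whether the algorithm converges to the minimum value. These conclusions hold for greedy, cyclic and random selection of coordinates alike. For cyclic descent five cases suffice, while three do not. For greedy descent there is a design on which every computable rate fails for almost every response.

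*Key words and phrases.* Edgeworth's algorithm, weighted median, lasso, rate of convergence, stopping rule, undecidability.

**1. Introduction.** This paper studies the long-run behavior of coordinate descent in $\ell_1$ regression [Edgeworth (1887), Claerbout and Muir (1973) and Wu and Lange (2008)]. Let $y$ be a vector of $n$ responses, $X=(x_{ij})$ a design with $p$ predictors, and $r=y-X\beta$ the vector of residuals. The objective function is

$$
f(\beta)=g(\beta)+\lambda\sum_{j=1}^p|\beta_j|,\qquad g(\beta)=\sum_i|r_i|, \tag{1}
$$

where $\lambda\ge0$. An intercept is restored in Section 6.

Edgeworth's algorithm starts at $\beta^0=0$. Call a coordinate *movable* if $f$ can be lowered along it. Each iteration selects a movable coordinate and minimizes $f$ along it exactly, which amounts to finding a weighted median. The greedy rule selects the most negative forward or backward directional derivative. The cyclic rule sweeps through the coordinates in order and skips those that are not movable. Ties go to the smallest index and the smallest minimizer. We write $\beta^m$ for the point reached after $m$ iterations, and we hold it fixed if no coordinate is movable.

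Wu and Lange (2008) found the greedy algorithm very fast in practice. They also recorded two objections to it. It can stop short of the minimum, as in an example of Li and Arce (2004), and it can approach its limit by a slow seesaw. Two questions follow. How slow can the seesaw be? And which numbers can occur as the limit of the gap $f(\beta^m)-\min f$?

One might expect tame answers. Minimizing (1) is a linear program, and on rational data every iterate is rational. For lasso penalized $\ell_2$ regression, cyclic descent converges linearly [Tseng and Yun (2009)]. For the $\ell_1$ and quantile losses, the convergence statements of Peng and Wang (2015), Kim and Basu (2025) and Naik and Kundu (2026) rest on the theory of Tseng (2001). Its regularity condition excludes inferior limits by assumption, and it gives no rate. Voráček and Werner (2024) prove convergence to a fixed point for a related method that minimizes a maximum of affine functions. We know of no earlier example in which Edgeworth's algorithm converges more slowly than geometrically.

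We show that the algorithm obeys essentially no constraint beyond monotonicity and computability. There is one integer design such that, for every computable sequence of rationals $\alpha_0\ge\alpha_1\ge\cdots\ge0$, some rational response gives, at $\lambda=0$,

$$
f(\beta^m)-\min f>\alpha_m\quad\text{for all }m,\qquad \lim_m f(\beta^m)-\min f=\lim_m\alpha_m .
$$

At every iterate exactly one coordinate is movable and its weighted median is unique. No rule for selecting coordinates or breaking ties can therefore help. The same path occurs under a lasso penalty.

Other optimization methods are known to carry out hidden computations. Fearnley and Savani (2015) and Chatziafratis et al. (2019) embed polynomial space computations in the simplex method and in online gradient descent. Bolte and Pauwels (2022) construct smooth convex functions on which coordinate descent fails to converge. Boche et al. (2025) exhibit a function, convex in each variable, for which a coordinate minimization step is not computable. In our setting the objective is jointly convex, every step is elementary rational arithmetic, and the iterates converge. What fails to be computable is the limit.

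Our constructions borrow several devices. Counter machines and their coding by prime powers are taken from Minsky (1967). Simulation of machines by piecewise affine maps, with memory held in the digits of a real number, is developed by Koiran et al. (1994) and Blondel et al. (2001). Burkhard (1983) shows that a maximal firing rule lets Petri nets simulate counter machines, and Chen et al. (2014) compute minima by running continuous reactions to exhaustion. The new tasks are to obtain such computations from weighted medians and to steer the total decrease of the loss to a prescribed value.

Section 2 interprets the updates as reactions, and Section 3 introduces the programs they will execute. Sections 4 and 5 construct two designs. Section 6 states the main result and its consequences, Section 7 treats random responses, and Section 8 discusses what remains open. The Appendix proves the two propositions of Section 6.

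**2. Weighted medians as reactions.** The algorithm takes a simple form on the following class of designs. As usual, $e_j$ denotes a coordinate vector.

LEMMA 1. *Let $X$ be an integer matrix whose columns all sum to 1, and let $0\le\lambda<1$. Suppose $\beta\ge0$ and $r\ge0$. Then $t\mapsto f(\beta+te_j)$ has the unique minimizer*

$$
t_j=\min\{r_i/x_{ij}:x_{ij}>0\}. \tag{2}
$$

*The update keeps $\beta$ and $r$ nonnegative and lowers $g$ by $t_j$. If $y$ is a nonnegative combination of the columns of $X$, then $f(\beta)-\min f=(1-\lambda)g(\beta)$.*

PROOF. Put $Y=\sum_i y_i$ and $z^-=\max\{-z,0\}$. At every point, nonnegative or not, $\sum_i r_i=Y-\sum_k\beta_k$. Since $|z|=z+2z^-$,

$$
f(\beta)=Y-(1-\lambda)\sum_k\beta_k+2\sum_i r_i^-+2\lambda\sum_k\beta_k^- .
$$

Along the line $\beta+te_j$, the last two sums vanish at $t_j$, and the remaining part has slope $-(1-\lambda)$. Thus every $t<t_j$ is worse than $t_j$. For $t>t_j$, some $r_i^-$ is at least $t-t_j$, because the positive entries of $X$ are at least 1. Such a $t$ is also worse. The claims about the update follow.

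For the last claim, any point with coefficient sum $s$ has objective at least $|Y-s|+\lambda|s|\ge\lambda Y$. A nonnegative exact fit attains this bound. At the given point, $f=g+\lambda(Y-g)$. ∎

We now single out case 0 as the *reservoir* and call the other cases *working cases*. Think of the residual of a working case $W_i$ as an amount of a substance. A *reaction*

$$
\sum_i a_iW_i\ \to\ \sum_i b_iW_i
$$

has nonnegative rational coefficients, a nonempty left side, and no case on both sides. Its *extent* is $h=\min\{r_i/a_i:a_i>0\}$, and it is *enabled* if $h>0$. To *fire* it is to replace each working residual $r_i$ by $r_i-h(a_i-b_i)$.

Each reaction defines a column. Let $L$ be the least positive integer clearing its denominators. Put $L(a_i-b_i)$ in the working rows, and choose the reservoir entry so that the column sums to 1. Firing the reaction corresponds to a step of length $h/L$ in that coordinate.

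An *ideal run* fires reactions without regard to the reservoir. Its *cost* is the sum of the step lengths so far, and its *mass* is the current sum of the working residuals. The reservoir residual after these steps is

$$
r_0=\text{initial loss}-\text{cost}-\text{mass}. \tag{3}
$$

If (3) is positive at the start and after every firing, then the reservoir never attains the minimum in (2). In that event the movable coordinates are the enabled reactions, and the ideal run is exactly Edgeworth's algorithm.

**3. Scaled programs.** An infinite run has only a finite loss to spend, so a program must be able to change the scale on which it works. A *scaled program* has finitely many states. Its configuration consists of a state, a positive integer $N$ and a positive rational unit $u$. Each state carries one of the following instructions and specifies the next state.

- (M) Multiply $N$ by a given prime.
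- (D) Divide $N$ by a given prime if it is divisible, and branch on whether it was.
- (S) Multiply $u$ by a given factor, either $2$ or $1/2$.

The *weight* of a configuration is $w=uN$. We say that an integer design with column sums 1 *realizes* the program if configurations can be coded computably by nonnegative rational working residuals so that three conditions hold.

(R1) The ideal run carries the code of each configuration to the code of its successor in finitely many firings.

(R2) There is a constant $C$ such that an instruction begun at weight $w$ costs at most $Cw$, and the mass is at most $Cw$ throughout its execution. An instruction of type (M) costs at least $w/C$.

(R3) Every code, completed by any nonnegative reservoir entry, is a nonnegative combination of the columns.

Both realizations below pass through a machine with two counters $c_1,c_2\in\{0,1,\ldots\}$. An *increment* adds 1 to a counter. A *test* branches on whether a counter is zero and subtracts 1 if it is not. We store $N$ as $(c_1,c_2)=(N,0)$ and use the standard loops of Minsky (1967).

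To multiply by a prime $\pi$, empty $c_1$ while adding $\pi$ to $c_2$ for each unit removed, and then move $c_2$ back. To divide, empty $c_1$ while adding 1 to $c_2$ for every $\pi$ units removed, keeping the remainder in the state. Then move back the quotient if the remainder is zero, and rebuild $N$ otherwise. Either routine takes at least $N$ and at most $O(N)$ increments and tests, and the counters stay $O(N)$.

**4. A design for arbitrary selection rules.** The first realization leaves the algorithm no choices.

LEMMA 2. *Every scaled program is realized by a design in which exactly one reaction is enabled at each moment of the ideal run.*

PROOF. Introduce working cases $R_1,R_2$ for the counters, a case $T_q$ for each state $q$ of the counter machine, and cases $A_q,B_q$ for each state that performs a test. In state $q$ with unit $u$, the residual of $T_q$ is $u$ and that of $R_i$ is $2uc_i$. All other working residuals vanish.

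An increment of $c_i$ leading to state $q'$ is the reaction $T_q\to T_{q'}+2R_i$. A test of $c_i$, leading to $q'$ if $c_i=0$ and to $q''$ otherwise, consists of four reactions:

$$
\begin{aligned}
T_q&\to2A_q+R_i, & A_q+R_i&\to B_q,\\
A_q+B_q&\to T_{q'}, & 2B_q+R_i&\to T_{q''}.
\end{aligned}
$$

Follow the residuals of $(A_q,B_q,R_i)$ in multiples of $u$. Initially only the first reaction is enabled. It produces $(2,0,2c_i+1)$, and then only the second is enabled.

If $c_i=0$, the second reaction produces $(1,1,0)$. Only the third is now enabled. It clears $A_q$ and $B_q$ and places $u$ in $T_{q'}$.

If $c_i\ge1$, the second reaction produces $(0,2,2c_i-1)$. Only the fourth is now enabled. It leaves $(0,0,2c_i-2)$ and places $u$ in $T_{q''}$.

No reaction belonging to another state can intervene, since each consumes a case private to that state, and those cases are empty.

To change the unit by a factor $\rho\in\{2,1/2\}$, use the reaction $T_q\to\rho T_{q'}$. It leaves the residuals of $R_1,R_2$ alone and hence divides the counters by $\rho$. We therefore halve $u$ by firing this reaction with $\rho=1/2$ and then dividing $N$ by 2. We double $u$ by multiplying $N$ by 2 and then firing it with $\rho=2$. This proves (R1).

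Each increment, test or change of unit costs between $u/2$ and $4u$, and the mass is $O(u(1+c_1+c_2))$. The counts in Section 3 now give (R2).

For (R3), add two working cases $U,V$ with residual zero. For every other case $i$, including the reservoir, add the columns

$$
e_i+e_U-e_V\qquad\text{and}\qquad e_i-e_U+e_V .
$$

Each consumes an empty case, so none of them ever fires. The average of the pair is $e_i$. ∎

**5. A design with five cases for cyclic descent.** Under the cyclic rule, each reaction in the list is fired once per sweep, possibly with extent zero. This fixed order allows the whole configuration to be kept in three residuals.

LEMMA 3. *Under the cyclic rule, every scaled program is realized by a design with five cases. Each instruction takes a whole number of sweeps.*

PROOF. The working cases are $S,A,B,Z$, with residuals $s,a,b,z$. We assemble the sweep from blocks that begin and end with $z=0$ and $s,a,b>0$. The roles of $S,A,B$ in a block may be permuted. The constants $\kappa$ and $t$ are positive rationals. All piecewise linear functions are continuous and have finitely many pieces with rational coefficients.

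*Linear blocks.* The following lists of reactions have the stated effects.

| Reactions | Effect |
|---|---|
| $A\to Z,\quad Z\to\kappa A$ | $a\leftarrow\kappa a$ |
| $A\to Z,\quad Z\to A+\kappa B$ | $b\leftarrow b+\kappa a$ |
| $A+\kappa B\to Z,\quad Z\to A$ | $b\leftarrow b-\kappa a$, provided $b>\kappa a$ |
| $A\to Z,\quad B\to A,\quad Z\to B$ | exchange $a$ and $b$ |

*Warps.* The pair $S+tA\to Z$, $Z\to S+\kappa tA$ preserves $s$ and $b$ and changes $\xi=a/s$ to $\xi+(\kappa-1)\min\{\xi,t\}$. This map has slope $\kappa$ below $t$ and slope 1 above $t$.

Every increasing piecewise linear bijection $\psi$ of $[0,\infty)$ is a composition of such maps and a scaling. Indeed, take a breakpoint $t$ of $\psi$, and let $\kappa$ be the ratio of its left and right slopes there. Precomposing $\psi$ with the inverse of the map above removes that breakpoint and creates no other. Hence some block performs $a\leftarrow s\psi(a/s)$. We call this *warping $a$ against $s$*.

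*Shears.* Let $\phi\ge0$ be piecewise linear with $\phi(0)=0$. Choose $\kappa$ so that $\psi(\xi)=\phi(\xi)+\kappa\xi$ has positive slopes. Warp $a$ by $\psi$, add $a$ to $b$, warp $a$ by $\psi^{-1}$, and subtract $\kappa a$ from $b$. The net effect is $b\leftarrow b+s\phi(a/s)$.

*Folds.* The three reactions $S+4A\to Z$, $S\to Z+4A$, $Z\to S$ preserve $s$ and $b$ and replace $a$ by $a+4s-2\min\{a,4s\}$. Thus they change $\xi$ to $|\xi-4|$. We never apply them at $\xi=4$.

Now consider a machine with states $1,\ldots,Q$. Each step performs one operation and then exchanges the two counters. The operation does nothing, increments $c_1$, tests $c_1$, or replaces $(u,c_2)$ by $(\rho u,c_2+\log_2\rho)$ with $\rho\in\{2,1/2\}$.

By pairing an operation with an idle step before or after it, this machine can increment or test either counter. It doubles $u$ by rescaling with $\rho=2$ and then decrementing $c_2$. It halves $u$ by incrementing $c_2$ and then rescaling with $\rho=1/2$. It can therefore execute any scaled program. Code its configuration by

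$$
s=u,\qquad a=u(8^q+2^{-c_1}),\qquad b=u2^{-c_2}.
$$

The ratio $a/s$ lies in one of the $2Q$ disjoint *cells* $[8^q,8^q+\frac12]$ and $\{8^q+1\}$. The cell determines $q$ and whether $c_1=0$. Let primes denote values after the operation but before the exchange. The cell then determines $q'$ and factors $\rho,\eta\in\{\frac12,1,2\}$ such that

$$
u'=\rho u,\qquad 2^{-c_1'}=\eta2^{-c_1},\qquad 2^{-c_2'}=2^{-c_2}/\rho .
$$

Here $\rho=\rho_q$ depends only on $q$, and $\eta=2$ occurs only when $c_1\ge1$. One sweep performs the step in four stages.

1. Shear by a function equal to $\rho8^{q'}$ on each cell. This gives $b=u'(8^{q'}+2^{-c_2'})$.

2. Warp $s$ against $a$ by a function that multiplies by $\rho_q$ on the interval $[(8^q+1)^{-1},8^{-q}]$. The images of these intervals remain disjoint and in order because $2(8^q+1)<8^{q+1}/2$. Linear interpolation therefore supplies an admissible warp. Now $s=u'$.

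3. By the same inequality, the cells divided by their factors $\rho$ are disjoint. Number them $l=1,\ldots,2Q$ from the left. Warp $a$ against $s$ by a function equal to $8l+\eta(\rho\xi-8^q)$ on the $l$th of them. The image of that cell lies in $[8l,8l+1]$, so interpolation again applies. Now $a/s=8l+\delta$, where $\delta=2^{-c_1'}\in(0,1]$. Fold $4Q$ times. The first $2l$ folds produce $\delta$, and each later pair sends $\delta$ to $4-\delta$ and back. Thus $a=u'2^{-c_1'}$.

4. Exchange $a$ and $b$.

The result is the code of the next configuration, which proves (R1).

At the start of the sweep we also insert, for each $W\in\{S,A,B\}$, the reactions

$$
2W\to Z,\qquad 2Z\to W,\qquad W\to Z,\qquad Z\to4W .
$$

Together they leave the working residuals unchanged. The first two columns are $2e_W-e_Z$ and $2e_Z-e_W$, whose nonnegative combinations include $e_W$ and $e_Z$. The last two columns sum to $5e_0-3e_W$, so $e_0$ is also a nonnegative combination. This proves (R3).

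A sweep begins with mass $O(u)$ and has a fixed number of firings. Each firing has extent at most a constant times the mass, and it enlarges the mass by at most a constant factor. Hence the cost and mass of a sweep are $O(u)$. The reaction $2S\to Z$ alone costs $u/2$. The counts in Section 3 give (R2). ∎

**6. Limits and rates of convergence.** In the Appendix we apply Lemmas 2 and 3 to one particular scaled program. The program computes how much loss it has used and adjusts its unit in response. The resulting designs are denoted by $X_{\rm any}$ and $X_{\rm five}$.

PROPOSITION 1. *Consider either the design $X_{\rm any}$ under an arbitrary selection rule or the five-case design $X_{\rm five}$ under the cyclic rule. Let $\alpha_0\ge\alpha_1\ge\cdots\ge0$ be a computable sequence of rationals with limit $\alpha$, and let $\epsilon>0$ be rational. From $\epsilon$ and a program for the sequence, one can compute a rational response $y$ such that, for every $\lambda\in[0,1)$:*

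(a) *$g(\beta^0)=\alpha_0+\epsilon$, $g(\beta^m)>\alpha_m$ for all $m$, and $g(\beta^m)\to\alpha$;*

(b) *$f(\beta^m)-\min f=(1-\lambda)g(\beta^m)$;*

(c) *the iterates converge and do not depend on $\lambda$, and every coordinate minimization has a unique solution.*

A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. Such a number need not be computable, because there may be no way to tell when the sequence is close to its limit [Specker (1949)]. The standard example is $1-\sum2^{-i}$, with the sum taken over the indices $i\ge1$ of halting programs.

COROLLARY 1. *Fix a rational $\lambda\in[0,1)$ and either the greedy or the cyclic rule. The following statements hold, and one fixed design supplies all the examples. For the cyclic rule it has five cases.*

(a) *For every computable sequence of positive rationals decreasing to zero, there are rational data on which the gap tends to zero but always exceeds that sequence.*

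(b) *The limiting gaps on rational data are exactly the nonnegative upper semicomputable numbers.*

(c) *There are integer data on which the iterates converge to a noncomputable point $\beta^\infty$. On these data $f(\beta^m)-f(\beta^\infty)$ is not $O(\delta_m)$ for any computable sequence of positive rationals $\delta_m\to0$.*

(d) *Whether $f(\beta^m)\to\min f$ for a given integer response is undecidable. More precisely, the problem is $\Pi^0_2$-complete.*

(e) *No procedure can distinguish responses on which the algorithm removes all of the initial loss from responses on which it removes less than one percent.*

PROOF. Part (a) and one inclusion in (b) follow by applying Proposition 1 to the given sequence divided by $1-\lambda$. Conversely, on rational data the iterates are computable rationals, and $\min f$ is found by linear programming. The gaps thus form a computable nonincreasing sequence.

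Multiplying $y$ by a positive constant multiplies all iterates by that constant, so denominators can be cleared. For (c), take $\alpha$ noncomputable. A computable limit point would make $\alpha$ computable. So would a bound $C\delta_m$ with $C$ an integer, since we could search for an $m$ at which the bound is below any given tolerance.

The property in (d) says that for every $k$ there is an $m$ with gap below $1/k$, so it is $\Pi^0_2$. Given a program that enumerates a set, let $\alpha_m=2^{-l}$, where $l$ distinct elements appear within $m$ steps. Then $\alpha=0$ exactly when the set is infinite. That property is $\Pi^0_2$-complete [Soare (1987)].

For (e), take $\epsilon=1/100$. Let $\alpha_m$ equal 1 until a given program halts and 0 afterward. A distinguishing procedure would solve the halting problem. ∎

Linear programming reveals the gap at any iterate. Part (e) shows that no stopping rule can always determine, even roughly, how much of that gap further iterations would close.

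The restrictions in Proposition 1 are easily relaxed.

- For an arbitrary $\lambda\ge0$, multiply the design by an integer $M>\lambda$. This is equivalent to replacing $\lambda$ by $\lambda/M$.
- To include an unpenalized intercept $\mu$, append $n+1$ cases with zero response and zero predictors. Then $f(\mu,\beta)\ge f(0,\beta)+|\mu|$, so $\mu$ stays at zero and the minimum is unchanged.
- Regarding the penalty terms at $\lambda=1/2$ as extra cases gives an unpenalized problem of full column rank with the same behavior.

The number of cases cannot be reduced to three, as the next result shows. Its hypothesis on signed sums makes weighted medians unique. It holds for all integer columns with sum 1, since their signed sums are odd.

PROPOSITION 2. *Let $\lambda=0$, and suppose that no signed sum $\sum_i\pm x_{ij}$ vanishes. Then the greedy and cyclic iterates converge. If the rows of $X$ with zero residual at the limit span at most two dimensions, the convergence is geometric, and on rational data the limit is rational. In particular, the limiting loss on rational data is rational whenever $n\le3$ or $p\le2$.*

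**7. Random responses and random starts.** The responses above are finely tuned, and one might hope that noise would restore a rate. For the greedy algorithm it need not.

PROPOSITION 3. *Let $\lambda=0$, and let $\alpha_m$ be as in Proposition 1. There are an integer design $\tilde X$ of full row rank and a nonzero linear function $\tau$ with the following property. For every real response $v$ with $\tau(v)\ne0$, the greedy iterates satisfy*

$$
g(\beta^{m_0+m})=|\tau(v)|\,g_m,\qquad m=0,1,\ldots,
$$

*for some finite $m_0$. Here $g_m$ does not depend on $v$, $g_m>\alpha_m$, and $g_m\to\alpha$. The cyclic iterates satisfy the same conclusion on a nonempty open cone of responses.*

PROOF. Take $X=X_{\rm any}$ and the response $y$ of Proposition 1, and let $g_m$ be the resulting sequence of losses. Choose a positive integer $M$ such that $My$ is integral, and put $Y=M\sum_i y_i$. Add two cases $E,F$ in which the old columns vanish. Add the columns

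$$
\ell=(Y+1)e_E-My,\qquad d_i^\pm=\Lambda(\pm2e_i+e_E-2e_F),\qquad c=6\Lambda(2e_F-e_E).
$$

Here $i$ ranges over the old cases, and $\Lambda$ is an integer exceeding the $\ell_1$ norms of $\ell$ and of all old columns. The new columns span the whole space.

The rate of descent along a column $x$, in the better of its two directions, is

$$
\Delta(x)=\Bigl|\sum_{r_i\ne0}\operatorname{sign}(r_i)x_i\Bigr|-\sum_{r_i=0}|x_i|\ \le\ \|x\|_1 .
$$

The column is movable exactly when $\Delta(x)>0$, and the greedy rule maximizes $\Delta$.

If $r_F\ne0$, then $\Delta(c)\ge6\Lambda$, while every other rate is at most $5\Lambda$. So $c$ is selected. Case $F$ carries more than half its weight, and the update therefore replaces $(r_E,r_F)$ by $(r_E+r_F/2,0)$. If $r_F=0$, then $c$ is not movable. After at most one iteration we thus have $(r_E,r_F)=(\sigma,0)$, where $\sigma=v_E+v_F/2$. Assume $\sigma\ne0$.

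At such a point $\Delta(d_i^\pm)=\Lambda$ if $\pm r_i\sigma>0$, and $\Delta(d_i^\pm)<0$ otherwise. As long as an old residual is nonzero, one of these columns is selected. After rescaling and orienting the step, its update minimizes

$$
\bigl||r_i|-2t\bigr|+\bigl||\sigma|-t\bigr|+2|t| .
$$

The minimizer is $t=\min\{|r_i|/2,|\sigma|\}$. The update lowers $|r_i|$ by $\min\{|r_i|,2|\sigma|\}$, makes $r_F$ nonzero, and preserves $r_E+r_F/2$. The next iteration uses $c$ and restores $(\sigma,0)$. After finitely many such pairs, $r=\sigma e_E$.

Now only $\ell$ is movable. Case $E$ carries more than half its weight, so the update produces

$$
r=\tau(v)\,y,\qquad \tau(v)=\frac{M(v_E+v_F/2)}{Y+1}.
$$

From then on $r_E=r_F=0$. Every new column has more than half its weight in these two cases and is never movable again. Since $\lambda=0$, the updates depend only on $r$ and commute with multiplication by a nonzero scalar. The remaining residual vectors are therefore $\tau(v)$ times those of Proposition 1.

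For the cyclic rule, list $c$ first, then each $d_i^\pm$ followed by a copy of $c$, then $\ell$, and then the old columns. If $|v_i|<2|\sigma|$ for all old cases, one pass through the new columns produces $\tau(v)y$. The copies of $c$ do not affect the residuals of the greedy run. ∎

Take $\alpha$ noncomputable. Then, with probability one under any response distribution having a density, the greedy loss approaches its limit at no computable rate, even allowing a constant that depends on the response. Take instead $\alpha_m$ tending slowly to zero. Then the loss almost surely tends to its minimum, but no faster than a positive multiple of $\alpha_m$.

A different starting point merely replaces $v$ by $v-\tilde X\beta^0$. Because $\tilde X$ has full row rank, the same conclusions hold for every response and almost every start.

**8. Discussion.** Proposition 1 and Corollary 1 identify the possible limiting gaps of Edgeworth's algorithm and rule out any computable rate. They also limit what a general theory can achieve. Useful sufficient conditions for convergence to the minimum may exist, but no decidable condition on the data is both necessary and sufficient.

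None of this contradicts the good performance that Wu and Lange (2008) observed. Our designs are engineered, the number of predictors is large, and the arithmetic is exact. Proposition 3 shows that a rate theorem for the greedy algorithm must assume something about the design. Continuous errors and random starts are not enough.

Three questions remain. The first is whether convergence is geometric for almost every pair $(X,y)$. The second is the smallest number of predictors permitting a noncomputable limit when the number of cases is unrestricted. The third concerns four cases, which fall between Propositions 1 and 2. Near a limit with positive loss, the direction of the vanishing residuals then follows a one-dimensional piecewise fractional linear map. That question is close to the reachability problem for one-dimensional maps raised by Koiran et al. (1994).

## APPENDIX: PROOFS OF THE CONVERGENCE RESULTS

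**A.1. Proof of Proposition 1.** We first construct a scaled program that performs an arbitrarily long computation at a cost proportional to its starting weight. We then let that computation choose the next weight.

Let $\Phi_0,\Phi_1,\ldots$ be a standard enumeration of the partial computable functions of two arguments. Counter machines compute all partial computable functions [Minsky (1967)]. Hence there is a machine with finitely many counters, which we call the *interpreter*, with the following behavior. Started from $(\nu,k,0,\ldots,0)$, it stops exactly when $\Phi_\nu(\nu,k)$ is defined. It then has counters $(\nu,k+1,0,\ldots,0)$, and its final state records whether the value was zero.

Store these counters as the exponents in $N$ of the odd primes $3,5,\ldots,P$. Increments and tests become instructions of types (M) and (D). Fix a power of two $D\ge4P$. The scaled program proceeds in rounds. Round $k$ begins with $N=3^\nu5^k$ and weight $w_k$, and it has three phases.

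1. Run the interpreter. After each of its instructions, multiply $N$ by 2 and divide $u$ by $D$.
2. While $N$ is even, divide $N$ by 2 and multiply $u$ by $D$.
3. If the computed value was zero, divide $u$ by 16.

The value is remembered in the state during phase 2, which restores the unit with which the round began. Thus $w_{k+1}=5w_k/16$ if the value was zero, and $w_{k+1}=5w_k$ otherwise. This program does not depend on $\nu$, $\epsilon$ or the sequence $\alpha_m$. Lemmas 2 and 3 turn it into $X_{\rm any}$ and $X_{\rm five}$.

After $i$ passes through phase 1, the weight is at most $(2P/D)^iw_k\le2^{-i}w_k$. When $i$ passes through phase 2 remain, the weight is $5(2/D)^iw_k\le5\cdot2^{-i}w_k$. Each pass contains a bounded number of instructions, and each instruction changes the weight by a bounded factor. The weights of all instructions in the round therefore sum to $O(w_k)$, however long the interpreter runs.

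On the other hand, the first multiplication of $N$ by 2 occurs at weight at least $w_k/P$. By (R2) there is an integer $K$, depending only on the design, such that every completed round costs at least $w_k/K$ and

$$
(\text{cost since round }k\text{ began})+\text{mass}\le Kw_k \tag{A.1}
$$

throughout round $k$.

For each $\nu$, define a response $y(\nu)$ as follows. Its working entries code the start of round 0 with $N=3^\nu$ and $u=3^{-\nu}\epsilon/(2K)$. Thus $w_0=\epsilon/(2K)$. Its reservoir entry makes the total equal to $\alpha_0+\epsilon$. This entry is positive because the mass is at most $\epsilon/2$.

Define a partial computable function $\Psi(\nu,k)$ by simulating the ideal run from $y(\nu)$ until round $k$ begins. Let $G_k$ be $\alpha_0+\epsilon$ minus the cost up to that time, put $h_k=G_k-\alpha_k$, and return

$$
\Psi(\nu,k)=\begin{cases}1,&h_k\ge20Kw_k,\\0,&h_k<20Kw_k.\end{cases}
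$$

All these quantities are rational, so the comparison is exact. From $\epsilon$ and the program for $\alpha_m$ we can compute an index $\nu$ with $\Phi_\nu=\Psi$. Fix this index and set $y=y(\nu)$.

There is no circularity in this choice. Evaluating $\Psi(\nu,k)$ requires simulating only rounds $0,\ldots,k-1$. If those rounds end, then $\Phi_\nu(\nu,k)$ is defined and round $k$ ends too. By induction every round ends.

We claim that

$$
h_k\ge2Kw_k\qquad\text{for all }k. \tag{A.2}
$$

Equality holds at $k=0$. If (A.2) holds at $k$, then (A.1) and $\alpha_{k+1}\le\alpha_k$ give

$$
h_{k+1}\ge h_k-Kw_k\ge h_k/2 .
$$

When the computed value is 1, it follows that $h_{k+1}\ge10Kw_k=2Kw_{k+1}$. When it is 0, it follows that $h_{k+1}\ge Kw_k\ge2Kw_{k+1}$. This proves the claim.

By (3), (A.1) and (A.2), the reservoir during round $k$ is at least $G_k-Kw_k>0$. The ideal run is therefore Edgeworth's algorithm, and $G_k$ is its loss at the start of round $k$. Every round contains at least one iteration, so

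$$
g(\beta^m)\ge G_m>\alpha_m .
$$

The total cost is at most $\alpha_0+\epsilon$, and hence $\sum_kw_k\le K(\alpha_0+\epsilon)$. In particular $w_k\to0$. The value 0 must then be returned infinitely often, and in those rounds $0<h_k<20Kw_k$. Since $G_k$ and $\alpha_k$ are both nonincreasing, they have the same limit. This proves (a).

Part (b) follows from Lemma 1 and (R3). Lemma 1 also shows that the updates are unique and independent of $\lambda$. Finally, the coordinates of $\beta^m$ are nondecreasing and their sum is at most $\alpha_0+\epsilon$, so they converge. This proves (c). ∎

**A.2. Proof of Proposition 2.** Every slope of $g$ along a coordinate line is a signed sum of a column and so has absolute value at least some $\gamma>0$. An update of length $t$ therefore lowers $g$ by at least $\gamma t$. The path has finite length and converges to a point $\beta^\infty$. If only finitely many moves occur, the remaining claims are immediate. Suppose otherwise.

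Let $r^\infty$ be the limiting residual vector, and put $I=\{i:r_i^\infty=0\}$. Writing $x_i^t$ for row $i$ of $X$, we have for all small $d$

$$
g(\beta^\infty+d)-g(\beta^\infty)=\sum_{i\in I}|x_i^td|-\sum_{i\notin I}\operatorname{sign}(r_i^\infty)\,x_i^td .
$$

The right side is convex, so its local minima along lines are global. Eventually the algorithm thus coincides with the same algorithm applied to the right side. From then on, the next move is determined by the subvector $r_I=-X_Id$ and the last coordinate updated. Multiplying $r_I$ by a positive constant multiplies that move by the same constant. In particular, $r_I\ne0$, since otherwise no further move would occur.

A move in coordinate $j$ ends at a kink, where $r_i=0$ for some $i\in I$ with $x_{ij}\ne0$. This condition defines a proper subspace of the column space of $X_I$. That column space has dimension at most two, so $r_I$ eventually lies on one of finitely many rays.

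There are consequently late times $m<m'$ with the same last coordinate and with $r_I^{m'}=\rho r_I^m$ for some $\rho>0$. The moves between these times repeat forever, multiplied by successive powers of $\rho$. Finite length forces $\rho<1$. Convergence is geometric, and

$$
\beta^\infty=\beta^m+\frac{\beta^{m'}-\beta^m}{1-\rho}.
$$

On rational data the iterates and $\rho$ are rational, so the limit is rational. If $p\le2$, the condition on $X_I$ always holds. If $n\le3$, either it holds or every limiting residual is zero. ∎
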